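\documentclass{article}

\usepackage{microtype}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{Tight Bounds for Interactive Learning on Low Diameter Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many mistakes are needed to track a moving target on a feedback graph of low diameter. For such graphs, \citet{GMR22} proposed a learner that just queries whatever it was last told. If the diameter is $d$ and the noise rate is $p$, this learner reaches the target within $d/(1-2p)$ rounds in expectation. We prove that, in the worst case, no learner is asymptotically faster. More generally, for graphs with at most $n$ vertices and growing diameter $d=o(\log n)$, the minimax number of mistakes over $R$ rounds with $B$ moves is
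\[
(1+o(1))\min\Big\{R,\ \frac{1}{1-2p}\Big((B+1)d+B\log_{(1-p)/p}\frac{R}{B+1}\Big)\Big\},
\]
and following the feedback attains it once a counter is added. We then show that trees depend exponentially less on the noise. The optimal cost of locating a target in a tree of large diameter $d$ is $\Theta\big(d\log\frac{2}{1-2p}\big)$ in the worst case, with absolute constants.
\end{abstract}

\section{Introduction}
A system that learns from its users, such as a recommender or a deployed classifier, is corrected one small piece at a time. Some corrections are wrong, and what the users want may change. The system can maintain a likelihood for every candidate concept, which is expensive, or it can apply each correction as it arrives. We ask how much the expensive approach can gain when any two concepts are only a few corrections apart.

Building on the equivalence queries of \citet{Angluin88} and on binary search in graphs~\citep{EKS16}, \citet{EK17} modeled concepts as the $n$ vertices of a graph and corrections as its edges. \citet{EKMS20} allowed the target concept to move. The algorithms in these papers, and their refinements~\citep{DTUW19,DLU21}, locate a target at a cost proportional to $\log n$. This is optimal on a path, whose diameter is as large as possible.

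\citet{GMR22} then turned to graphs of diameter $d=o(\log n)$ and analyzed the `Follow the Feedback' procedure, whose mistake bound does not involve $n$. Its distance to the target behaves like a biased random walk, as in the noisy tree searches of \citet{FRPU94} and \citet{EK18}. Each wrong answer costs it two rounds, one to step away and one to return, so at noise rate $p$ it advances at speed $1-2p$. It remembers nothing, so one might expect to improve on this speed. We know of no earlier lower bound that rules this out.

We show that the speed $1-2p$ cannot be improved, even with unlimited memory and computation. The hard instance is the Hamming graph, which is the feedback graph for learning a multiclass classifier. This leads to the minimax mistake bound, with its leading constant, for every growing diameter $d=o(\log n)$ (Corollary~\ref{cor:main}). The more obvious candidate for a hard instance, a deep tree, turns out to be much easier. On trees we replace the factor $\frac1{1-2p}$ by its logarithm, and we prove that the logarithm is necessary (Theorem~\ref{thm:tree}).

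\section{Preliminaries}
We use the model of \citet{EK17} and \citet{EKMS20}. As in the low diameter results of \citet{GMR22}, distances count edges. Logarithms without a subscript are base $2$, and $H$ is the binary entropy. Throughout, $0<p<1/2$ is known to the learner, and
\[
\eps=1-2p,\qquad \Gamma=\frac{1-p}{p}.
\]

\subsection{Static model}
\begin{definition}[Feedback~\citep{EK17}]
Let $G$ be a connected undirected graph with a hidden target vertex $t$. In each round the learner queries a vertex $q$, making a \emph{mistake} if $q\neq t$, and receives feedback $z$, which is $q$ or a neighbor of $q$. The feedback is \emph{correct} if $z=q=t$ or $\dist(z,t)=\dist(q,t)-1$. After the query, an independent coin makes the round \emph{noisy} with probability $p$ and \emph{clean} otherwise. An adversary picks any correct feedback in a clean round, and any feedback at all in a noisy round.
\end{definition}

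We call a randomized feedback rule \emph{legal} if, given the target, the past and the current query, its feedback is incorrect with some probability $p'\le p$. The adversary can implement any legal rule. In a noisy round, with probability $p'/p$, it samples from the rule conditioned on being incorrect. In all other cases it samples from the rule conditioned on being correct. Our lower bounds fix a random target and a legal rule, so in their proofs we may assume that the learner is deterministic.

\subsection{Dynamic model}
In the dynamic model there are $R$ rounds, and the target changes between rounds at most $B<R$ times. Let $\OPT(G,B,R)$ be the least worst-case expected number of mistakes of a randomized learner. In the $m$-Neighborhood model of \citet{GMR22}, each move covers distance at most $m$, and we write $\OPT_m(G,B,R)$. Taking $m$ to be the diameter removes the restriction. In our lower bounds the whole target sequence is drawn before the first round.

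The weighted median algorithm of \citet{EKMS20} has mistake bound
\begin{equation}\label{eq:median}
\frac{(B+1)\log n+R\cdot H(B/R)}{1-H(p)}
\end{equation}
for unrestricted moves. For Follow the Feedback on a graph of diameter $d$, \citet[Theorem~5.3]{GMR22} give the bound
\begin{equation}\label{eq:gmr}
\frac1{1-p}\Big(dB-\frac{pB}{1-2p}+pR\Big).
\end{equation}
Apart from its middle term, \eqref{eq:gmr} is a weighted average of $dB/\eps$ and $R$, with weight $1/\Gamma$ on $R$. We will see that the truth is the minimum of the two, once the initial search and a logarithmic cost per move are added to the first. We quote \eqref{eq:median} and \eqref{eq:gmr} only for comparison.

\section{Following the feedback with a counter}
We begin with the upper bound that our lower bound will match. Follow the Feedback makes linearly many mistakes because one noisy round can pull it off the target. The standard remedy is a counter of confirmations~\citep{FRPU94,EK18}. We cap the counter, as in the change detection rule of \citet{Page54}, so that the learner can still react to a move.

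\begin{algorithm}[ht]
\caption{Follow the Feedback with a counter}\label{alg:counter}
\begin{algorithmic}
\STATE $v\gets$ any vertex;\quad $c\gets0$;\quad $h\gets1+\lceil\log_\Gamma\frac{R}{B+1}\rceil$
\FOR{each of the $R$ rounds}
\STATE Query $v$ and receive $z$
\IF{$z=v$}
\STATE $c\gets\min\{c+1,h\}$
\ELSIF{$c>0$}
\STATE $c\gets c-1$
\ELSE
\STATE $v\gets z$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that Algorithm~\ref{alg:counter} starts at distance $d_0$ from the target and each move covers distance at most $m$. Its expected number of mistakes is at most
\[
\frac1\eps\Big(d_0+Bm+B\log_\Gamma\frac R{B+1}\Big)+\frac{4(B+1)}{\eps^2}.
\]
\end{theorem}

\begin{proof}
Let $t$ be the current target. Put $x=\dist(v,t)+c$ if $v\neq t$, and $x=-c$ if $v=t$. Correct feedback replaces $x$ by $\max\{x-1,-h\}$, and any feedback raises $x$ by at most $1$. We bound the number of rounds that start with $x\ge0$, which include all mistakes. Define the increasing function
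\[
\Phi(x)=\frac1\eps\sum_{y=-h+1}^{x}\min\{1,\Gamma^y\}.
\]
The expected change of $\Phi$ caused by one feedback is at most
\[
\frac{p-(1-p)}\eps=-1\quad(x\ge0),\qquad
\frac{p\Gamma^{x+1}-(1-p)\Gamma^x}{\eps}=0\quad(-h<x<0),\qquad
\frac{p\Gamma^{1-h}}\eps\quad(x=-h).
\]
Since $\sum_{y<0}\Gamma^y=p/\eps$, we have $0\le\Phi(x)-\max\{x+1,0\}/\eps\le p/\eps^2$. So $\Phi$ starts at no more than $(d_0+1)/\eps+p/\eps^2$, and a move raises it by at most $(m+h+1)/\eps+p/\eps^2$. As $\Phi\ge0$, the expected number of rounds with $x\ge0$ is at most
\[
\frac{d_0+1+B(m+h+1)+pR\Gamma^{1-h}}{\eps}+\frac{(B+1)p}{\eps^2}.
\]
The theorem follows from $R\Gamma^{1-h}\le B+1$ and $h\le2+\log_\Gamma\frac R{B+1}$.
\end{proof}

\section{Mistake lower bound for low diameter graphs}
In this section we show that Theorem~\ref{thm:upper} is asymptotically tight. The noise rate $p$ is fixed throughout the section.

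The Hamming graph $K_Q^d$ has vertex set $\mathbb Z_Q^d$, and two strings are adjacent if they differ in exactly one coordinate. Its diameter is $d$. A vertex is a labeling of $d$ points with $Q$ classes. A neighbor of the query suggests a new label for one point $i$, and it is correct feedback exactly when that label is $t(i)$.

\begin{theorem}\label{thm:lower}
As $m\to\infty$, uniformly over $d\ge m$, $Q\ge2$ and $0\le B<R$,
\[
\OPT_m(K_Q^d,B,R)\ \ge\ (1-o(1))\min\Big\{R,\ \frac1\eps\Big(\big(1-\tfrac1Q\big)(d+Bm)+B\log_\Gamma\frac R{B+1}\Big)\Big\}.
\]
\end{theorem}

The learner pays for searching for the target and for noticing that it has moved. We treat the two costs in turn and then add them.

\subsection{The cost of a search}
The factor $1-2p$ is familiar from coding with feedback when the adversary chooses \emph{when} to err~\citep{Berlekamp64,ADL06}. Our adversary has no such choice, and it must give a true label in a random $1-p$ fraction of the rounds. Its strategy is to make some of these true labels useless.

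It sets aside $o(d)$ \emph{decoy} coordinates, whose labels are random bits. A blind guess about a random decoy is correct about half of the time. So the adversary can spend almost a $2p$ fraction of the rounds on blind guesses, and because the guesses reveal nothing, the decoys never wear out. Balancing false answers against true ones is an old device in lower bounds for malicious noise~\citep{KL93,CDFSS99}. Here the balance must hold for the actual target at every query, and the adjustments that maintain it must not be visible to the learner.

\begin{lemma}\label{lem:search}
Let $T(d)=\lfloor(1-d^{-1/4})(1-1/Q)\,d/\eps\rfloor$. There are a distribution of a fixed target in $K_Q^d$ and a legal rule such that, for every learner, each of the first $T(d)$ queries is a mistake, except on an event of probability $o(1)$ as $d\to\infty$, uniformly in $Q\ge2$. The rule answers every mistaken query with a neighbor.
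\end{lemma}

\begin{proof}
Write $T=T(d)$ and set
\[
\delta=d^{-1/4},\qquad k=\lceil\delta d/4\rceil,\qquad\eta=\delta\eps/4,\qquad\gamma=\frac{2p}{1+\eta}.
\]
Then $1-\gamma\le\eps+\eta=(1+\delta/4)\eps$. The coordinates of $t$ are independent. The first $k$ are the decoys and are uniform in $\{0,1\}$. The others are uniform in $\mathbb Z_Q$ and are initially \emph{unused}. The adversary has two ways to answer a query $q$.
\begin{itemize}
\item A \emph{guess} at a decoy $i$ suggests the label $1$ if $q(i)=0$, and the label $0$ otherwise. Let $\beta(q)$ be the fraction of the $k$ possible guesses that are incorrect. Note that $\beta(t)=1$.
\item A \emph{scan with shift} $s\in\{0,1\}$ inspects the unused coordinates in order until it finds an $i$ with $t(i)+s\ne q(i)$ in $\mathbb Z_Q$. It suggests the label $t(i)+s$ for $i$, and all inspected coordinates become used. This feedback is correct exactly when $s=0$. The scan \emph{fails} if there is no such $i$.
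\end{itemize}

The rule first tests whether $|\beta(q)-1/2|\le\eta/2$. If so, with probability $\gamma$ it makes a guess at a uniformly random decoy. Otherwise it scans, choosing $s=1$ with probability
\[
\theta=\frac{p-\gamma\beta(q)}{1-\gamma}.
\]
If the test or the scan fails, the adversary gives up and answers correctly in this and all later rounds.

When the test passes, both $\gamma\beta(q)$ and $\gamma(1-\beta(q))$ are at most $p$. The first bound gives $\theta\ge0$, and the second gives $\theta\le1$ because $p\le1-p$. The feedback is then incorrect with probability at most $\gamma\beta(q)+(1-\gamma)\theta=p$, so the rule is legal. A query that passes the test is a mistake. It remains to show that the adversary is unlikely to give up within $T$ rounds.

Consider an idealized run that skips the test, replaces $\theta$ by the nearest point of $[0,1]$, and halts if a scan fails. It agrees with the real run until the adversary gives up. In the idealized run, condition on the decoy labels, the transcript so far, and the shift $s$. The unused coordinates have never been inspected, so they are independent and uniform, and they remain so after $s$ is added. Hence a scan uses a geometric number of coordinates with success probability $1-1/Q$, failing if too few remain, and it suggests a uniform label other than $q(i)$. This law depends on neither $s$ nor the decoy labels. The law of a guess does not depend on the target either. By induction, \emph{the idealized transcript is independent of the decoy labels}.

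Consequently, for each query $q$ of the idealized run, $k\beta(q)$ is binomial with parameters $k$ and $1/2$. By Hoeffding's inequality and $T\le d/\eps$, the probability that one of the first $T$ queries would fail the test is at most
\[
2Te^{-k\eta^2/2}\le\frac{2d}\eps\exp\Big(-\frac{\eps^2d^{1/4}}{128}\Big)=o(1).
\]

The numbers of coordinates demanded in successive rounds can be taken to be independent. Each is $0$ with probability $\gamma$ and geometric otherwise, so it has mean $(1-\gamma)/(1-1/Q)$ and second moment at most $6$. Their sum over $T$ rounds has mean at most $(1-\delta)(1+\delta/4)d\le(1-3\delta/4)d$. For large $d$ there are $d-k\ge(1-\delta/2)d$ coordinates available. By Chebyshev's inequality, a scan fails with probability at most $6T/(\delta d/4)^2\le96/(\eps\sqrt d)=o(1)$.
\end{proof}

This already gives the exact rate for learning an arbitrary classifier from noisy corrections.

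\begin{corollary}
As $d\to\infty$, uniformly over $Q\ge2$ and $R\ge1$,
\[
\OPT(K_Q^d,0,R)=(1+o(1))\min\Big\{R,\ \frac{(1-1/Q)\,d}{1-2p}\Big\}.
\]
\end{corollary}

\begin{proof}
The lower bound is Lemma~\ref{lem:search}. For the upper bound, start Algorithm~\ref{alg:counter} at a uniformly random vertex. Then $E[d_0]=(1-1/Q)d$ in Theorem~\ref{thm:upper}.
\end{proof}

\subsection{The cost of a move}
The second cost is a detection delay of the kind studied by \citet{Lorden71}. To add it to the cost of a search, we need the learner to pay it before learning anything about the new target. The following lemma is proved in Appendix~\ref{app:wait}.

\begin{lemma}\label{lem:wait}
Suppose that the target is at $u$ and will move to a random position, for which a fixed neighbor $u'$ of $u$ is always correct feedback to the query $u$. For every large $W$ there are a random time for the move, drawn in advance, and a legal rule for a \emph{waiting phase} with the following properties.
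\begin{enumerate}
\item The phase lasts at most $W$ rounds, and the target has moved by the first round after it.
\item The transcript of the phase and the first query after it are jointly independent of the new position.
\item Every learner makes at least $(1-o(1))\eps^{-1}\log_\Gamma W$ expected mistakes in the phase, as $W\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw the first $d-1$ coordinates of the initial target as in Lemma~\ref{lem:search}, and set the last coordinate to $0$. A move redraws the first $m-1$ coordinates independently, as in Lemma~\ref{lem:search} for $K_Q^{m-1}$, and toggles the last coordinate between $0$ and $1$. It covers distance at most $m$.

In a \emph{search phase} the adversary applies the rule of Lemma~\ref{lem:search} to the freshly drawn coordinates of the query. If a query gets all of these right, it answers correctly for the rest of the phase. This is legal, because the correctness of a suggested label depends only on its own coordinate. The initial search phase lasts $T(d-1)$ rounds, and each later one lasts $T(m-1)$ rounds. Provided that the earlier transcript is independent of the fresh coordinates, each round of a search phase is a mistake with probability $1-o(1)$. Put
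\[
S=T(d-1)+B\,T(m-1)=(1-o(1))\frac{(1-1/Q)(d+Bm)}{\eps},\qquad
\Lambda=\frac B\eps\log_\Gamma\frac R{B+1}.
\]
We must force $(1-o(1))\min\{R,S+\Lambda\}$ mistakes.

Suppose first that $B=0$ or $R\le2S$. Running the search phases back to back forces $(1-o(1))\min\{R,S\}$ mistakes, so it suffices to check that $\Lambda=o(S)$. This is clear if $B=0$. If $R\le2S$, let $y=S/(B+1)$. Then $y\to\infty$ and $\Lambda/S\le\log_\Gamma(2y)/(\eps y)\to0$.

Otherwise let $W=\lfloor R/(2B)\rfloor$, so that $W\ge T(m-1)\to\infty$. After the initial search phase, give each move a block of $W+T(m-1)$ rounds. The blocks fit because $S+BW\le R$. A block consists of a waiting phase, a search phase, and correct feedback in any remaining rounds. Condition on everything before the block. Lemma~\ref{lem:wait} applies with $u'$ obtained from the current target $u$ by toggling the last coordinate, and its second property is the independence that the search phase needs. The expected number of mistakes is therefore at least $(1-o(1))(S+B\eps^{-1}\log_\Gamma W)$. Since $R/(B+1)\le2(W+1)$, this is at least $(1-o(1))(S+\Lambda)$.
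\end{proof}

\subsection{Graphs with diameter $o(\log n)$}
\begin{corollary}\label{cor:main}
Let $d\to\infty$ with $d=o(\log n)$. Uniformly over $0\le B<R$, the maximum of $\OPT(G,B,R)$ over graphs with at most $n$ vertices and diameter $d$ is
\[
(1+o(1))\min\Big\{R,\ \frac1{1-2p}\Big((B+1)d+B\log_\Gamma\frac R{B+1}\Big)\Big\}.
\]
In the $m$-Neighborhood model with $m\le d$ and $m\to\infty$, the same holds with $d+Bm$ in place of $(B+1)d$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $Q=\lfloor n^{1/d}\rfloor\to\infty$. The matching upper bound is Theorem~\ref{thm:upper}, whose last term is $o(d+Bm)$, together with the trivial bound $R$.
\end{proof}

For any growing $d\le\log n$, the choice $Q=2$ shows that the formula is still correct within a factor $2+o(1)$. Some restriction on $d$ is necessary: for a fixed target, \eqref{eq:median} is smaller than $d/\eps$ once $d>\eps\log n/(1-H(p))$.

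We point out one conflict with earlier work. Theorem~4.2 of \citet{GMR22} states a lower bound containing the term $R\cdot H(B/R)/(1-H(p))$. It cannot hold when the graph and $B\ge1$ are fixed and $R\to\infty$, by Theorem~\ref{thm:upper} and the inequality $\eps\log\Gamma>1-H(p)$. Our proofs do not use it.

\section{Trees: logarithmic dependence on the noise}
On a tree, every incorrect neighbor takes Follow the Feedback one step further from the target, so trees look like a worst case. However, correct feedback on a tree is unique, and a learner with memory can exploit this. In this section $p$ is no longer fixed, and all implied constants are absolute. Noise is still drawn afresh in each round, unlike in the tree searches of \citet{BFKR16}.

\begin{theorem}\label{thm:tree}
Let $\lambda=\log(2/\eps)$ and $0\le B<R$.
\begin{enumerate}
\item[(a)] Every tree $G$ of diameter $d$ has
\[
\OPT(G,B,R)=O\Big((B+1)\,d\,\lambda+\frac{\lambda^2}{\eps^2}\Big(1+B\log\frac{2R}{B+1}\Big)\Big).
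\]
\item[(b)] If $d$ is even and large enough in terms of $p$, the complete binary tree $G$ of diameter $d$ has
\[
\OPT(G,B,R)=\Omega\big(\min\{R,\ (B+1)\,d\,\lambda\}\big).
\]
\end{enumerate}
\end{theorem}

Thus one search on a deep complete binary tree costs $\Theta(d\log(2/\eps))$. For comparison, the random walk bound is of order $d/\eps$, and \eqref{eq:median} is of order $d/\eps^2$. We do not determine the leading constant for trees.

\subsection{Upper bound}
Identifying the correct neighbor of a vertex by majority vote takes about $1/\eps^2$ queries. Narrowing it down to two candidates takes a number of queries that does not depend on $\eps$. On a tree, the number of candidates can be kept at two from one level to the next, so majority votes are needed only rarely.

\begin{lemma}\label{lem:jump}
Let $G$ be a tree with a fixed target $t$, and let $\ell=\lceil\lambda/\eps^2\rceil$. Given a vertex $v$, let $w$ be the vertex at distance $\min\{\ell,\dist(v,t)\}$ from $v$ on the path to $t$. There is a procedure that makes $O(\ell\lambda)$ queries and returns a vertex within distance $\ell$ of $v$. It returns $w$ except on an event of probability at most $1/8$ that depends only on the noise coins.
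\end{lemma}

\begin{proof}
A \emph{short batch} queries one vertex $K=\lceil18\ln(40\ell)\rceil$ times, and it is good if more than $K/3$ of its rounds are clean. A \emph{long batch} queries one vertex $K'=\lceil2\eps^{-2}\ln(40\ell)\rceil$ times, and it is good if more than half of its rounds are clean. By Hoeffding's inequality, each batch is good with probability at least $1-1/(40\ell)$. We use at most $2\ell$ short batches and at most $1+\log(2\ell+1)\le3\ell$ long batches, and we toss the coins for all of them in advance. They are all good with probability at least $7/8$. The number of queries is $O(\ell\lambda+\lambda^2/\eps^2)=O(\ell\lambda)$.

Root the tree at $v$ and let $F_0=\{v\}$. For $i=0,\dots,\ell-1$, run a short batch at each $a\in F_i$. The \emph{list} of $a$ consists of the neighbors returned more than $K/3$ times, so it has at most two members. If the list of some $a\in F_i$ consists of two children of $a$, pick one such $a$ and let $F_{i+1}$ be its list. Otherwise let $F_{i+1}$ consist of all listed children of vertices of $F_i$. In both cases $|F_{i+1}|\le2$. Hence $U=F_0\cup\dots\cup F_\ell$ is a subtree of depth at most $\ell$ with at most $2\ell+1$ vertices.

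Assume that all batches are good, so that the list of every $a\neq t$ contains its correct neighbor. Let $v=v_0,v_1,\dots$ be the path to $t$. We claim that $v_i\in F_i$ implies $v_{i+1}\in F_{i+1}$ for $i<\min\{\ell,\dist(v,t)\}$. In the first case above, the correct neighbor of $a$ is a child of $a$, which forces $a=v_i$. In the second case, $v_{i+1}$ is a listed child of $v_i$. This proves the claim, so $w\in U$, and $w$ is the vertex of $U$ nearest to $t$.

Finally, start from $U'=U$ and run a long batch at a centroid $a$ of $U'$. If a majority of the answers name one neighbor of $a$ lying in $U'$, replace $U'$ by the component of $U'-a$ containing that neighbor, and repeat. Otherwise return $a$. Each repetition at least halves $|U'|$. If $a\ne w$, the correct feedback is the next vertex on the path from $a$ to $w$, so $w$ stays in $U'$. If $a=w$, the correct feedback is $w$ itself or lies outside $U$. So the procedure returns $w$.
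\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}(a)]
Let $G^\ell$ join all pairs of distinct vertices at distance at most $\ell$ in $G$. Its distances are $\lceil\dist(\cdot,\cdot)/\ell\rceil$, and for $v\neq t$ the vertex $w$ of Lemma~\ref{lem:jump} is correct feedback to $v$ in $G^\ell$. We simulate Algorithm~\ref{alg:counter} on $G^\ell$ with noise rate $1/4$, so $h=1+\lceil\log_3\frac R{B+1}\rceil$.

Each simulated round is a \emph{stage} of $O(\ell\lambda)$ real rounds. It begins with a long batch at the current vertex $v$. If most answers are $v$, set $c\gets\min\{c+1,h\}$. Otherwise, if $c>0$, decrease $c$ by one. Otherwise, move to the vertex returned by Lemma~\ref{lem:jump}. There are at most $R$ stages, and for the analysis we extend the run to exactly $R$ stages with no further moves.

Toss the coins of each stage in advance. All its batches are good with probability at least $3/4$, independently of the past. Define $x$ and $\Phi$ as in the proof of Theorem~\ref{thm:upper}, for $G^\ell$ and noise rate $1/4$. A stage without a move raises $x$ by at most $1$, and if its batches are good, it replaces $x$ by $\max\{x-1,-h\}$. At most $B$ stages contain or end with a move, and each of these changes $\Phi$ by at most $\max\Phi=O(\lceil d/\ell\rceil+h)$. The same drift computation therefore bounds the expected number of stages that start with $x\ge0$ by
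\[
O\big((B+1)\lceil d/\ell\rceil+Bh\big).
\]
A stage that starts with $x<0$ and has no move queries only the target. Multiplying by the length $O(\ell\lambda)=O(\lambda^2/\eps^2)$ of a stage gives the result.
\end{proof}

\subsection{Lower bound}
When $p$ is close to $1/2$, the adversary can make all internal vertices look alike: each points to its parent about half of the time and to one child otherwise. At about an $\eps$ fraction of the vertices it sets a trap, by showing the wrong child for as long as the noise allows. Traps are too rare to reveal which vertices lie on the true path, but one missed trap sends the learner into the wrong subtree. As in the lower bound for noisy parity~\citep{FRPU94}, ruling out all errors then takes logarithmically many queries per vertex.

\begin{lemma}\label{lem:trap}
There is an absolute constant $\eps_0>0$ such that the following holds for each $\eps\le\eps_0$. Let $t$ be a uniformly random leaf of the complete binary tree of depth $D$, and let $T=\lfloor\frac D8\log\frac1\eps\rfloor$. There is a legal rule under which every learner queries $t$ within $T$ rounds with probability at most $\sqrt{T+1}\,\exp(-\eps^{3/2}D/32)$.
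\end{lemma}

\begin{proof}
We take $\eps_0\le1/8$, so that $p/(1-p)\ge1/2$ and $p(1-\eps)\ge1/4$. Let each internal vertex \emph{mark} one of its two children, uniformly and independently, and let $t$ be the leaf reached by following the marks from the root. The answer \emph{up} means the parent of the query, or the query itself at the root. Let $A$ be the event that $t$ is queried within $T$ rounds. We first bound its probability under an idealized rule, and then make the rule legal.

\emph{The idealized rule.} A leaf always answers up. An internal vertex answers with its marked child with probability $1-p$, with its unmarked child with probability $p\rho$, and up with probability $p(1-\rho)$. Here
\[
\rho=\begin{cases}
\eps&\text{if the vertex has not yet answered with a child,}\\
1/2&\text{if it has answered with its unmarked child but never its marked child,}\\
0&\text{if it has answered with its marked child.}
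\end{cases}
\]
Write $P$ for the resulting law. Given the marks, the probability of a transcript is a product of factors that each involve one mark. So the marks are independent given the transcript. Consider an internal vertex that has been queried $j$ times. There are three cases.
\begin{itemize}
\item It has shown no child. Then its mark is uniform, and its next answer is up with probability $p(1-\eps)$.
\item It has shown exactly one child $a$. Consider the odds that the other child is marked. The first appearance of $a$ sets them to $\eps p/(1-p)$. Each later $a$ multiplies them by $p/(2(1-p))$, and each later up by $1/2$. So the odds lie in $[\eps4^{-j},\eps]$, and the next answer is up with probability at least $p/(1+\eps)$.
\item It has shown both children, in which case we call it \emph{exposed}. Its next answer is up with probability $p$.
\end{itemize}
Let $\pi$ denote the law of the next answer given the transcript and the query. We have shown that
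\begin{equation}\label{eq:up}
\pi(\mathrm{up})\ge p(1-\eps)\quad\text{at every vertex,}
\end{equation}
and that at an unexposed vertex queried $j$ times, each child is marked with conditional probability at most $1/(1+\eps4^{-j})$.

\emph{Success under $P$.} A vertex can become exposed only if the first child it shows is unmarked. Given the marks and the past, this happens in any one round with probability at most $\eps$. So the number $X$ of exposed vertices after $T$ rounds satisfies $E[2^X]\le(1+\eps)^T$, and $P(X\ge D/4)\le2^{-D/4}e^{\eps T}$.

Fix a transcript with $X<D/4$, and any leaf. At least $D/2$ of its $D$ proper ancestors were queried at most $2T/D\le\frac14\log\frac1\eps$ times, and at least $D/4$ of those are unexposed. The conditional probability that this leaf is $t$ is therefore at most $(1+\eps^{3/2})^{-D/4}\le e^{-\eps^{3/2}D/8}$. At most $T$ leaves were queried, so for small enough $\eps_0$,
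\begin{equation}\label{eq:ideal}
P(A)\le2^{-D/4}e^{\eps T}+Te^{-\eps^{3/2}D/8}\le(T+1)e^{-\eps^{3/2}D/8}.
\end{equation}

\emph{The legal rule.} Conditioning on $t$ as well as on the transcript fixes the marks of the proper ancestors of $t$ and leaves the law of the other marks unchanged. So under $P$, given $t$ and the transcript, a proper ancestor of $t$ answers correctly with probability $1-p$, and every other vertex answers according to $\pi$.

The real adversary keeps the idealized rule at proper ancestors of $t$. At any other vertex except $t$, the correct feedback is up. There the adversary answers up with probability $3\eps$, and otherwise samples from $\pi$. By \eqref{eq:up}, it is correct with probability at least
\[
p(1-\eps)+3\eps\big(1-p(1-\eps)\big)\ge p-\frac\eps2+\frac{3\eps}2=1-p.
\]
From the first query to $t$ onward, it answers correctly. This rule is legal. The answers from that query onward do not affect $A$, so for the analysis we let $t$ answer up and let the rule continue unchanged elsewhere. Call the resulting law $P'$.

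\emph{Comparing the two.} Let $Z$ be the likelihood ratio of $P'$ to $P$ on pairs consisting of $t$ and a transcript. It is a product of one factor per round. The factor is $1$ at a proper ancestor of $t$, and $1-3\eps+3\eps\mathbf 1[\mathrm{up}]/\pi(\mathrm{up})$ elsewhere. Under $P$, given $t$ and the past, its second moment is at most
\[
1+9\eps^2\Big(\frac1{\pi(\mathrm{up})}-1\Big)\le1+27\eps^2.
\]
Hence $E_P[Z^2]\le e^{27\eps^2T}\le e^{\eps^{3/2}D/16}$, provided that $54\sqrt\eps\log(1/\eps)\le1$, which holds for small enough $\eps_0$. By Cauchy--Schwarz and \eqref{eq:ideal},
\[
P'(A)^2\le E_P[Z^2]\,P(A)\le(T+1)e^{-\eps^{3/2}D/16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}(b)]
Let $D=d/2$. If $\eps\le\eps_0$, take $T$ and the rule from Lemma~\ref{lem:trap}. If $\eps>\eps_0$, take $T=\lfloor D/2\rfloor$ and always answer correctly. Then a mistaken query has at most three possible answers, so at most $3^T$ of the $2^D$ leaves can be found within $T$ rounds. In both cases $T=\Omega(d\lambda)$, and for large $D$ a uniformly random leaf is found within $T$ rounds with probability at most $1/2$. Draw a fresh leaf and restart the rule every $T$ rounds, up to $B$ times. Each of the first $\min\{R,(B+1)T\}$ rounds is then a mistake with probability at least $1/2$.
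\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:wait}}\label{app:wait}
The argument adapts the change of measure used by \citet{Lai98} and \citet{GM11}.

\begin{proof}
For an integer $L$ put $F=\Gamma^{\eps L+L^{2/3}}$, and choose the largest $L$ with $L^2\lceil LF\rceil\le W$. Then $L=(1-o(1))\eps^{-1}\log_\Gamma W$. Form $J=\lfloor W/L\rfloor\ge L\lceil LF\rceil$ consecutive slots of $L$ rounds each. The target moves just before a uniformly random slot $j$.

Before the move, the query $u$ is answered by $u$ with probability $1-p$ and by $u'$ with probability $p$. Every other query receives a fixed correct answer. During slot $j$, the query $u$ is answered by $u'$ with probability $1-p$ and by $u$ with probability $p$. If a query in slot $j$ differs from $u$, the phase ends, and that query counts as the first one after it. Otherwise the phase ends with slot $j$. This rule is legal and never looks at the new position, which gives the first two properties.

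Let $P_j$ be the law given $j$, and let $P_\infty$ be the law when the target never moves. Let $A_i$ be the event that some query in slot $i$ differs from $u$, and put $\alpha_i=P_\infty(A_i)$. Under $P_j$, each slot $i<j$ contains a mistake with probability $\alpha_i$. Slot $j$ contributes $L$ mistakes to the phase unless $A_j$ occurs.

Decompose $A_j$ according to the transcript up to the first query in slot $j$ that differs from $u$. Such a transcript is $\Gamma^Y$ times as likely under $P_j$ as under $P_\infty$, where $Y$ is the number of answers $u'$ minus the number of answers $u$ so far in slot $j$. Under $P_j$, this difference follows a $\pm1$ random walk with drift $\eps$ for at most $L$ steps. By Kolmogorov's maximal inequality, it ever exceeds $\eps L+L^{2/3}$ with probability at most $L^{-1/3}$. Therefore
\[
P_j(A_j)\le\min\{1,F\alpha_j\}+L^{-1/3}.
\]
Averaging over $j$, the expected number of mistakes in the phase is at least
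\[
L-L^{2/3}+\frac1J\sum_{i=1}^J\Big((J-i)\alpha_i-L\min\{1,F\alpha_i\}\Big).
\]
The terms with $J-i\ge LF$ are nonnegative. There are at most $\lceil LF\rceil$ other terms, and each is at least $-L$. The total is thus at least $L-L^{2/3}-1=(1-o(1))\eps^{-1}\log_\Gamma W$.
\end{proof}

\end{document}
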